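# How Often Must a Fair Bandit Scheduler Re-plan? Tight Regret–Update Tradeoffs under Local Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—The EFP-MAB algorithm of Guo et al. learns a max-min fair schedule over $K$ concurrent transmitting sets by solving a linear program in each of $T$ slots. We determine, up to logarithmic factors, how far its regret and its number of schedule updates can be reduced together when any subset of $N$ links may transmit and each link has a known set of at most $D$ interferers. For constant $D\ge12$ and at least $B=\Omega(\log T)$ updates, the minimax regret is $\tilde\Theta\big(\sqrt T+\min\{\sqrt{NT/B^3},(T/B)^{2/3}\}\big)$. Hence $\tilde\Theta(\min\{N^{1/3},T^{1/4}\})$ updates are necessary and sufficient for $\tilde O(\sqrt T)$ regret, whereas ordinary stochastic bandits need only $O(\log\log T)$. The second term is unavoidable even with unlimited computation and memory, and even when the links lie in the plane with bounded density and bounded interference range.**

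***Index Terms*—Spectrum sharing, multi-armed bandit, max-min fairness, limited adaptivity, lower bounds.**

## I. Introduction

Interference cancellation lets coexisting wireless links transmit at the same time. The success rate of a link then depends on which other links are active, and a scheduler must learn this dependence while serving every link fairly. Guo et al. [1] treat each concurrent transmitting set (CTS) as a meta-arm of a bandit. Their EFP-MAB algorithm solves an optimistic max-min linear program in every slot, and they bound its regret by $O(\sqrt{KT\log T})$.

Two costs limit this approach. First, $K$ can be as large as $2^N$. In a geographically spread network, however, each link is affected by only a few neighbors, so observations can be shared among CTSes. Second, the schedule is recomputed $T$ times. The run times reported in [1] are of the order of 10 ms for $K=15$, and each new schedule must also be delivered to the transmitters.

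One might expect the second cost to be easy to remove, since ordinary stochastic bandits attain near-optimal regret with $O(\log\log T)$ updates [3], [4]. We show that this expectation fails for max-min fairness under local interference. Locality reduces the regret to $\tilde O(\sqrt T)$, but reaching that rate takes polynomially many updates.

### A. Contributions

Assume that all subsets of links may be scheduled and that each link has a known interferer set of constant size. For a budget of $B$ updates, define
$$\Gamma=\min\left\{\sqrt{NT/B^{3}},\ (T/B)^{2/3}\right\}.\tag{1}$$
The notation $\tilde O,\tilde\Theta$ hides powers of $\log(NT)$.

(1) We prove that every policy with $B$ updates has worst-case regret at least $\Gamma/(4\log_2^7N)$, provided $N$ is large and $\Gamma\ge\sqrt T\log_2^8N$. The hard networks have at most 12 interferers per link and are laid out on a square grid.

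(2) We give policies with regret $\tilde O(\sqrt T+\Gamma)$ whenever $B\ge8(\lceil\log_2T\rceil+1)$. Both branches of (1) are therefore tight.

(3) We conclude that $\tilde O(\sqrt T)$ regret takes $\tilde\Theta(\min\{N^{1/3},T^{1/4}\})$ updates in the worst case. Moreover, when $T^{1/3}\le N\le T^{O(1)}$, no policy with $T^{o(1)}$ updates improves on the exponent $2/3$ of explore-then-commit.

## II. Related Work

The fair probabilistic bandit is studied in [1], [2]. Optimistic algorithms for concave functions of cumulative rewards go back to Agrawal and Devanur [5], and Harada et al. [6] study bandit max-min allocation. These optimistic algorithms update in every round. Local dependence of rewards is the standard assumption in bandits with network interference [7], [8], which aim to maximize total reward. We borrow that assumption.

For stochastic multi-armed and linear bandits, logarithmically many batches or fewer give near-optimal regret [3], [4], [9]. Polynomial batch lower bounds are known for adversarial rewards [9] and for learners with restricted memory [10]. Our rewards are stochastic and memory is unrestricted.

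The closest work on adaptivity for a worst-group objective is by Haghtalab et al. [11], on multi-distribution learning. Their polynomial lower bounds on rounds hold in an abstract oracle model. Ours concerns regret and applies to every policy that observes the actual rewards. An exponent $1/3$ also appears in Nemirovski's bound for parallel convex optimization [12], in a different oracle model.

Our proofs use several existing ideas. The lower bound builds on pointer chasing [13] and on hiding a value as the XOR of partly known table entries, as in Maurer's randomized cipher [14]. The upper bound combines the optimistic program of [1] with a logarithmic design criterion [15] and a potential argument in the spirit of width reduction [16]. Caps tied to the amount of collected data also appear in [11].

## III. System Model and Problem Formulation

### A. System Model

Let $\mathcal N$ be a set of at most $N$ links. Every subset of $\mathcal N$ is a CTS, with the empty set representing an idle slot. In slot $t$ the scheduler selects a CTS $c_t$ and observes $r(c_t,a,t)\in[0,1]$ for every link $a$. Given $c_t=A$, the reward vector is drawn independently of the past from an unknown distribution with means $g(A,a)$, where $g(A,a)=0$ for $a\notin A$.

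The network is *$D$-local* if each link $a$ has a known set $I(a)$ of at most $D$ other links such that
$$g(A,a)=\mu\big(a,A\cap I(a)\big)\qquad\text{for all }A\ni a .$$
The table $\mu$ is unknown. A pair $e=(a,S)$ with $S\subseteq I(a)$ is an *entry*, and $A$ *activates* it if $a\in A$ and $A\cap I(a)=S$. Each link has at most $M=2^D$ entries.

### B. Problem Formulation

*1) Regret:* For a nonnegative vector $\mathbf p$ indexed by CTSes, let $g(\mathbf p,a)=\sum_Ap_Ag(A,a)$, and let $p(e)$ be the total weight of the CTSes that activate $e$. Let $\mathbf p^*$ be a distribution attaining $v=\max_{\mathbf p}\min_ag(\mathbf p,a)$. As in [1],
$$R_T=\min_a\sum_{t=1}^Tr(b_t,a,t)-\min_a\sum_{t=1}^Tr(c_t,a,t),\tag{2}$$
where the $b_t$ are i.i.d. with law $\mathbf p^*$.

Let $\mathbf p_t$ be the conditional law of $c_t$ given the past, and put
$$Z=Tv-\min_a\sum_tg(c_t,a)\ge0,\qquad \sigma=\sqrt{(T\ln N)/2}.$$
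A link's total reward differs from each of $\sum_tg(c_t,a)$ and $\sum_tg(\mathbf p_t,a)$ by a martingale whose increments lie in intervals of length one. By Hoeffding's lemma, the expected maximum over links of either deviation, with either sign, is at most $\sigma$. The first term of (2) thus has expectation in $[Tv-\sigma,Tv]$, and
$$\mathbb E[Z]-2\sigma\ \le\ \mathbb E[R_T]\ \le\ Tv-\mathbb E\Big[\min_a\sum_tg(\mathbf p_t,a)\Big]+\sigma .\tag{3}$$

*2) Update Budget:* A *$B$-update policy* runs in at most $B$ phases. At the start of a phase it uses all past feedback to commit to a possibly random sequence of CTSes for the remaining slots. It continues to observe feedback and may end the phase after any slot, except that phase $B$ lasts until slot $T$.

This model includes batched policies with adaptive batch lengths, as well as policies that re-solve a program when a test triggers. EFP-MAB uses $T$ updates, and explore-then-commit uses two.

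## IV. The Regret–Update Tradeoff

### A. Lower Bounds

**Theorem 1.** *There is an absolute constant $N_0$ with the following property. If $N\ge N_0$ and $\Gamma\ge\sqrt T\log_2^8N$, then for every $B$-update policy there is a 12-local network with at most $N$ links on which*
$$\mathbb E[R_T]\ge\frac{\Gamma}{4\log_2^7N}.$$
*Its rewards are binary and independent across links given the CTS, and activating an interferer never helps a link. Its links lie on points of $\mathbb Z^2$, with $O(1)$ links per point and every interferer within distance 1.*

*Remark 1:* The network has $B$ stages, each holding hidden tables of size $W$. To serve all links well, a CTS must encode a chain of table lookups in which each answer determines the next address. A policy with small regret can examine a typical table position only $O(T/W)$ times, so gaps of size $\delta\approx\sqrt{W/T}$ stay hidden until the address is known. Each update therefore advances the chain by one stage. A policy that has not finished the chain must err somewhere in most slots, and spreading the errors over all stages still costs some link about $\delta T/B$. The restrictions $W\lesssim N/B$ and $W\lesssim T/\text{regret}$ give the two branches of (1). Section VI-A contains the proof.

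The benchmark in (2) itself fluctuates at scale $\sqrt T$, so we also verify the usual $\sqrt T$ bound for this regret in Section VI-B.

**Proposition 1.** *For $T\ge1024$, every policy has $\mathbb E[R_T]\ge2^{-14}\sqrt T$ on some network with two links.*

### B. Matching Algorithms

For each entry $e=(a,S)$, let $n(e)$ be one plus the sum of $p_t(e)$ over the elapsed slots. Let $\hat\mu(e)$ be the total reward of $a$ in the slots that activated $e$, divided by $n(e)$. Define
$$\Lambda=\ln(8MNT^2),\qquad\bar\mu(e)=\hat\mu(e)+\frac{3\Lambda}{\sqrt{n(e)}},$$
and obtain $\bar g$ from $\bar\mu$ as $g$ is obtained from $\mu$. Each policy below has a parameter $\kappa$, and we write $\Delta=12\Lambda M\kappa\log_2(T+1)$.

The *warm-up policy* sets $L=\lceil T/(B-1)\rceil$ and $\kappa=\max\{\sqrt{T+1},M^{1/3}L^{2/3}\}$. It plays uniformly random subsets for $\lceil\kappa\rceil$ slots. Afterwards, once every $L$ slots, it computes a distribution maximizing $\min_a\bar g(\mathbf p,a)$ and samples from it.

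The second policy is Algorithm 1. Its parameters are
$$J=\lceil\log_2T\rceil+1,\quad G=\Big\lfloor\frac B{8J}\Big\rfloor,\quad P=MN\ln(T+1),\quad\kappa=\max\Big\{\sqrt{T+1},\sqrt{8PT/G^3}\Big\}.$$
It plans a nonnegative vector $\tau$ of slots per CTS, with total $|\tau|$, in the polytope
$$\mathcal X(u,L)=\Big\{\tau\ge0:\ |\tau|\le L,\ \ \bar g(\tau,a)\ge u|\tau|\ \ \forall a,\ \ \tau(e)\le\kappa\sqrt{n(e)}\ \ \forall e\Big\}.$$
Here $u$ is a target throughput. The last constraints cap the use of poorly known entries.

---

**Algorithm 1** Capped Optimistic Scheduling

1. Set $u_0=0$. For each *level* $j=0,\dots,J-1$, set $L=2^j$ and $\varepsilon=\Delta/(GL)$, and execute lines 2–3.
2. For each target $u\in\{u_0,u_0+\varepsilon,u_0+2\varepsilon,u_0+3\varepsilon\}$, perform the following *step* $2G$ times.
   - Choose $\tau\in\mathcal X(u,L)$ to maximize $|\tau|$ and, subject to that, $\sum_e\ln(n(e)+\tau(e))$.
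   - If $\tau\ne0$, sample from $\tau/|\tau|$ for a phase of $\lceil|\tau|\rceil$ slots, and update the estimates.
3. A target *passes* if at least $G$ of its steps had $|\tau|=L$. If some target passed, set $u_0$ to the largest such target minus $\varepsilon$.

Stop after slot $T$. If the loops end earlier, extend the last phase.

---

**Theorem 2.** *On every $D$-local network with at most $N$ links, both policies use at most $B$ updates, and:*

*(i) for $B\ge2$, the warm-up policy has $\mathbb E[R_T]=O\big(M^{4/3}\Lambda^2(\sqrt T+(T/B)^{2/3})\big)$;*

*(ii) for $8J\le B\le\sqrt T$, Algorithm 1 has $\mathbb E[R_T]=O\big(M^{3/2}\Lambda^5(\sqrt T+\sqrt{NT/B^3})\big)$.*

Section VI-C contains the proof.

### C. The Number of Updates

**Corollary 1.** *Fix $D\ge12$. For $N\ge2$, $T\ge1024$ and $B\ge8J$, the minimax regret of $B$-update policies on $D$-local networks with at most $N$ links is $\tilde\Theta(\sqrt T+\Gamma)$. The number of updates necessary and sufficient for $\tilde O(\sqrt T)$ regret is $\tilde\Theta(\min\{N^{1/3},T^{1/4}\})$.*

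*Proof:* Theorem 2 gives the upper bound, with part (i) alone sufficient when $B>\sqrt T$. Theorem 1 gives the lower bound when its hypotheses hold. Otherwise $\Gamma=\tilde O(\sqrt T)$, and Proposition 1 applies. Finally,
$$\Gamma/\sqrt T=\min\big\{(N^{1/3}/B)^{3/2},\ (T^{1/4}/B)^{2/3}\big\},$$
which gives the last claim. ∎

*Remark 2:* If $T^{1/3}\le N\le T^{O(1)}$ and $B=T^{o(1)}$, Theorem 1 gives regret at least $T^{2/3-o(1)}$. By Theorem 2(i), two updates already attain this exponent.

*Remark 3:* Our results count updates and do not bound the work per update. The programs above have $K=2^{|\mathcal N|}$ variables, as does that of EFP-MAB, and we assume that they are solved exactly. Because of its logarithmic factors, Theorem 1 is a scaling law and gives no useful numerical bound for small networks.

## V. Conclusion and Future Work

We determined, up to logarithmic factors, the best max-min regret attainable under known bounded-degree interference for every update budget that is at least logarithmic in $T$. The factor $\sqrt K$ can be removed from the guarantee of [1], but doing so requires $\tilde\Theta(\min\{N^{1/3},T^{1/4}\})$ updates in the worst case.

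Our hard instances use designed success probabilities. Whether a specific path-loss and fading model can produce the same tradeoff remains open, as does the smallest degree $D$ for which it occurs.

## VI. Appendix

### A. Proof of Theorem 1

Throughout, $N$ is sufficiently large. Put
$$\lambda=\log_2N,\qquad H=\lambda^7,\qquad\rho=\Gamma/H,\qquad W_0=\frac{B^2\Gamma^2}{TH}.$$
The inequalities $\Gamma\ge\lambda^8\sqrt T$, $\Gamma^2\le NT/B^3$ and $\Gamma^3\le T^2/B^2$ give
$$\lambda^9\le W_0\le\min\Big\{\frac N{BH},\ \frac T{\Gamma H}\Big\}.\tag{4}$$
Let $W=s^2=2^k$ be the power of 4 in $(W_0/4,W_0]$. Then $k\le\lambda$, $B\le N$ and $W\le T$. Set
$$m=\lceil2\lambda\rceil,\quad d=mk,\quad h=md\le9\lambda^3,\quad q_0=\lceil12T/W\rceil,\quad\delta=\frac1{40\sqrt{q_0}}.$$
Since $q_0\le52T/W_0$,
$$1/\delta\le290\,T\sqrt H/(B\Gamma).\tag{5}$$

*1) The Hidden Chain:* Place $B$ squares $Q_1,\dots,Q_B$ of $s\times s$ *sites* side by side, from left to right. Sites are neighbors if they are horizontally or vertically adjacent. Label the sites $x$ of each square bijectively by $w(x)\in\{0,1\}^k$.

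For every site $x$, $i\in[m]$ and $\ell\in[d]$, draw an independent uniform bit $\theta(x,i,\ell)$. A *table* consists of the $W$ bits with a given square, $i$ and $\ell$. Each square has $h$ tables.

Split any $z\in\{0,1\}^d$ into $m$ labels $z^1,\dots,z^m$. Define $z_1=0$ and
$$z_{j+1}(\ell)=\bigoplus_{i=1}^m\theta(x_j^i,i,\ell),\qquad j\in[B],\tag{6}$$
where $x_j^i$ is the site of $Q_j$ with label $z_j^i$.

Each site $x$ holds a state $y_x\in\{0,1\}^d$, answers $o_x^1,\dots,o_x^m\in\{0,1\}^d$ and flags $f_x^1,\dots,f_x^m\in\{0,1\}$. It has three kinds of *hard* rules and one kind of *soft* rule:

- (H1) $(y_x,o_x)=(y_{x'},o_{x'})$ for each neighbor $x'$ in the same square.
- (H2) $f_x^i=1$ if and only if $y_x^i=w(x)$, for each $i$.
- (H3) $y_x=0$ if $x\in Q_1$, and $y_{x'}=\bigoplus_io_x^i$ if $x$ has a neighbor $x'$ in the next square.
- (S) For each $(i,\ell)$: if $f_x^i=1$, then $o_x^i(\ell)=\theta(x,i,\ell)$.

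All rules hold if we set $y_x=z_j$ and $o_x^i=\theta(x_j^i,i,\cdot)$ throughout $Q_j$ and define the flags by (H2). Call this the *intended assignment*.

*2) Layout:* Introduce auxiliary Boolean variables for partial ANDs and XORs. Replace each variable that occurs several times by a chain of copies at its own site, joined by hard equality constraints. Each site now has $O(h)$ variables and constraints. Every constraint involves at most three variables, and every variable occurs in at most three constraints. Each soft rule is a single constraint on two variables.

Expand each site into a square block of lattice points, of common side $O(h)$, and put its variables and constraints at distinct diagonal points. Join each variable to each of its constraints by a path along the variable's row and then the constraint's column. At every point of the path after the first, place a new copy of the variable and a hard constraint equating it to the preceding copy. The original constraint uses the last copy. Charge the path to the site of that constraint.

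Each path stays within one block or two adjacent blocks. A lattice point therefore lies on at most nine horizontal and nine vertical path segments. So every point carries $O(1)$ objects, every constraint is within distance 1 of its variables, and $O(h^2)$ objects are charged to each site. The intended assignment extends to all new variables.

*3) Links:* Represent each variable by two pairs of links, $\{a_0,a_1\}$ and $\{a_0',a_1'\}$. Such a link earns 1 if it is scheduled without its partner, and 0 otherwise. A pair is *proper* in a CTS that contains exactly one of its links. A CTS *asserts* the value $\gamma\oplus\gamma'$ for the variable whenever it contains $a_\gamma$ and $a'_{\gamma'}$. If both pairs are proper, exactly one value is asserted.

Represent each constraint by one *monitor* link, whose interferers are the at most 12 links of its variables. A scheduled monitor succeeds with probability $1/2$, unless the CTS asserts values that violate the constraint. In that case it succeeds with probability $0$ if the constraint is hard, and $1/2-\delta$ if it is soft. Successes are independent.

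By (4) there are $O(BWh^2)=O(N/\lambda)$ links, hence at most $N$. The interferer sets do not depend on $\theta$. Adding links to a CTS can only add assertions, so interference never helps. The network thus has all the structural properties in the theorem.

Also $v=1/2$. No monitor can exceed $1/2$. Conversely, schedule all monitors and encode the intended assignment by proper pairs, choosing one of the two encodings of each value uniformly. Every link then has mean reward $1/2$.

*4) Consequences of a Small Shortfall:* A CTS *reads* a hidden bit if it schedules that bit's soft monitor, asserts 1 for the monitor's flag, and asserts exactly one value for the monitor's answer bit. Whether it does so is independent of $\theta$. The reward law depends on a hidden bit only in slots that read it.

The *guess* of a CTS is the vector $\bigoplus_io_x^i$ that it encodes at the bottom-right site of $Q_B$. We decode from the first copy of each variable and take the guess to be 0 if a required pair is improper.

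**Lemma 1.** *If $Z\le\rho$, then (a) each table receives at most $3T$ reads in total, and (b) the guess equals $z_{B+1}$ in more than $T/2$ slots.*

*Proof:* Every link satisfies $\sum_tg(c_t,a)\ge T/2-\rho$. The two links of a pair together earn 1 if the pair is proper and 0 otherwise, so each pair is improper in at most $2\rho$ slots. Similarly, each hard monitor has mean 0 in at most $2\rho$ slots, and each soft monitor has mean below $1/2$ in at most $\rho/\delta$ slots.

Call a site *sound* in a slot if all pairs charged to it or to its neighbors are proper, and all hard monitors charged to these sites have mean $1/2$. At a sound site, the copies of each variable in its rules agree and its hard rules hold. Each site is unsound in at most $O(h^2)\rho\le H\rho=\Gamma$ slots.

(a) Fix a table $(j,i,\ell)$ and a slot in which $U$ sites of $Q_j$ are unsound. Deleting them from a Hamiltonian path of $Q_j$ leaves at most $U+1$ runs of sound sites. By (H1), $y_x$ is constant on each run. By (H2), at most one site per run has $f_x^i=1$. The slot therefore reads at most $2U+1$ bits of the table. Summing over slots gives at most $T+2W\Gamma\le3T$ reads, by (4).

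(b) Call a site of $Q_j$ *critical* if it lies in the bottom row or in the column of some $x_j^i$. Call the soft monitors of the $Bh$ bits appearing in (6) critical as well.

Suppose that in some slot all critical sites are sound and all critical monitors have mean $1/2$. The critical sites of $Q_j$ are connected, so they share one value of $(y,o)$. If $y=z_j$ there, then (H2) and (S) at $x_j^i$ force $o^i=\theta(x_j^i,i,\cdot)$, and hence $\bigoplus_io^i=z_{j+1}$. By (H3) and induction, the guess is $z_{B+1}$.

The number of remaining slots is at most $(m+1)Bs\Gamma+Bh\rho/\delta$. Since $s\le\sqrt{W_0}$, (4) gives
$$Bs\Gamma\le W_0\sqrt{TH}\le\frac{T^{3/2}}{\Gamma\sqrt H}\le\frac T{\sqrt H}.$$
With (5), that number is at most $(m+1+290h)T/\sqrt H=O(T/\sqrt\lambda)$, which is less than $T/2$. ∎

*5) One Stage per Update:*

**Lemma 2.** *For any $B$-update policy and uniform $\theta$, the probability that (a) and (b) both hold is at most $1/2$.*

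*Proof:* We first modify the policy so that every committed sequence respects (a). Replace the sequence by idle slots from the first slot that would take a table's cumulative reads above $3T$, and make no further update if that slot is played. This is possible because reads depend only on the CTSes. Runs satisfying (a) are unchanged, so it suffices to bound the probability of (b) for the modified policy. By adding empty phases at the end, we may assume exactly $B$ phases.

*Tapes.* Give each hidden bit $\theta_\alpha$ a tape of symbols $\xi_{\alpha,1},\xi_{\alpha,2},\ldots\in\{0,1\}$. Given $\theta$, the symbols are independent and equal $\theta_\alpha$ with probability $1/2+\delta$. On the $q$-th read of $\alpha$, with asserted answer $o$, generate a Bernoulli reward with mean
$$\tfrac14-\tfrac\delta2+\tfrac12\,\mathbb I(\xi_{\alpha,q}=o).$$
Averaged over the symbol, this is $1/2$ if $o=\theta_\alpha$ and $1/2-\delta$ otherwise, as required. Let $\omega$ collect the policy's randomness and all remaining reward coins. The run is a function of $\omega$ and the consumed symbols.

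Put $S_{\alpha,q}=\sum_{q'\le q}(-1)^{\xi_{\alpha,q'}}$. Given the first $q$ symbols, the absolute conditional mean of $(-1)^{\theta_\alpha}$, which we call its *bias*, is
$$\beta_\alpha(q)=\tanh\big(|S_{\alpha,q}|\operatorname{artanh}2\delta\big)\le\min\{1,\,2\delta|S_{\alpha,q}|\}.$$
The variables $X_\alpha=\max_{q\le q_0}\beta_\alpha(q)$ are i.i.d. in $[0,1]$. Given $\theta_\alpha$, the walk $S_{\alpha,q}$ has drift $\pm2\delta$, so Doob's $L^2$ inequality yields
$$\mathbb E[X_\alpha]\le2\delta\big(2\delta q_0+2\sqrt{q_0}\big)<1/8 .$$
By Hoeffding's inequality, the average of $X_\alpha$ over a given table exceeds $1/4$ with probability at most $\exp(-W/32)$.

*Conditioning.* Let $\mathcal G_j$ be generated by $\omega$, all bits and tapes outside $Q_j$, and the symbols of $Q_j$ consumed before phase $j$. It determines $z_j$, the run before phase $j$, and the sequence committed in phase $j$.

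The choice of symbols to consume, and the decision to end a phase, depend only on $\omega$ and previously consumed symbols. The likelihood of the consumed symbols therefore factorizes over hidden bits. Thus, given $\mathcal G_j$, the bits of $Q_j$ are independent with biases $\beta_\alpha(q_\alpha)$, where $q_\alpha$ counts the reads of $\alpha$ before phase $j$.

Let $\eta_j$ be the total variation distance between the law of $z_{j+1}$ given $\mathcal G_j$ and the uniform law. The coordinates in (6) use disjoint sets of bits, and biases multiply under XOR. Hence
$$\eta_j\le\min\Big\{1,\ \sum_{\ell=1}^d\prod_{i=1}^m\beta_{(x_j^i,i,\ell)}\big(q_{(x_j^i,i,\ell)}\big)\Big\},\qquad\eta_1=0.\tag{7}$$

*Induction.* Let $j<B$. For a bit $\alpha$ of $Q_{j+1}$, let $\bar q_\alpha$ be its total number of reads if the sequence committed in phase $j$ were played through slot $T$. The variable $Y_\alpha=X_\alpha+\bar q_\alpha/q_0$ is $\mathcal G_j$-measurable.

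Whenever phase $j$ ends, the actual count satisfies $q_\alpha\le\bar q_\alpha$. Therefore $\beta_\alpha(q_\alpha)\le Y_\alpha$: use $X_\alpha$ if $q_\alpha\le q_0$, and $Y_\alpha\ge1$ otherwise. By (7), $\eta_{j+1}\le\psi(z_{j+1})$ for the $\mathcal G_j$-measurable function
$$\psi(z)=\min\Big\{1,\ \sum_\ell\prod_iY_{(x(z^i),i,\ell)}\Big\},$$
where $x(w)$ is the site of $Q_{j+1}$ labeled $w$.

Over each table, the average of $\bar q_\alpha/q_0$ is at most $3T/(Wq_0)\le1/4$. So, except with probability $h\exp(-W/32)$, the average of $Y_\alpha$ is at most $1/2$ over every table of $Q_{j+1}$. For uniform $z$ the labels $z^i$ are independent, and the mean of $\psi(z)$ is then at most $d2^{-m}$. Since $0\le\psi\le1$, replacing the uniform law by the conditional law of $z_{j+1}$ adds at most $\eta_j$. We obtain
$$\mathbb E[\eta_{j+1}]\le\mathbb E[\eta_j]+d2^{-m}+h\exp(-W/32).$$

*Last phase.* The whole sequence $c_1,\dots,c_T$ is $\mathcal G_B$-measurable, and at most one vector is guessed in more than $T/2$ slots. Consequently
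$$\Pr[(b)]\le2^{-d}+\mathbb E[\eta_B]\le2^{-d}+B\big(d2^{-m}+h\exp(-W/32)\big)\le\tfrac12,$$
because $B\le N$, $2^{-m}\le N^{-2}$ and $W\ge\lambda^9/4$. ∎

By Lemmas 1 and 2, $Z>\rho$ with probability at least $1/2$. As $Z\ge0$, some fixed $\theta$ has $\mathbb E[Z]\ge\rho/2$. Since $\rho\ge\lambda\sqrt T$, we have $2\sigma\le\rho/4$, and (3) gives $\mathbb E[R_T]\ge\rho/4$. This proves Theorem 1. ∎

### B. Proof of Proposition 1

We use a standard two-point argument. Let $\epsilon=8/\sqrt T\le1/4$. Link 2 always succeeds when scheduled. Link 1 succeeds with probability $1/2$ alongside link 2, and with probability $1/2\pm\epsilon$ alone. Let $V$ count the slots with $c_t=\{1\}$.

Under the minus sign, the unique optimum always plays $\{1,2\}$, so the regret is at least $\epsilon\,\mathbb E_-[V]$. This proves the claim unless $\mathbb E_-[V]\le2^{-17}T$.

In that case, the Kullback–Leibler divergence of the minus run from the plus run is at most $16\epsilon^2\mathbb E_-[V]\le2^{-7}$. Pinsker's inequality gives $\mathbb E_+[V]\le T/8$. Under the plus sign, mixing $\{1\}$ and $\{1,2\}$ with weights $1/4$ and $3/4$ shows that $v\ge1/2+\epsilon/4$. The regret is then at least $\epsilon(T/4-T/8)-\sqrt{(T\ln2)/2}\ge0.4\sqrt T$. ∎

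### C. Proof of Theorem 2

*1) Confidence Bounds:* We use Freedman's inequality [17] in the following form. For a martingale with increments at most 1 in absolute value, the probability that its absolute value ever reaches $\sqrt{2V\Lambda}+2\Lambda/3$ while its predictable variation is at most $V$ is at most $2\exp(-\Lambda)$.

The process $n(e)\hat\mu(e)-(n(e)-1)\mu(e)$ is such a martingale, with predictable variation at most $n(e)-1$. Take a union bound over entries and $V\in[T]$, and apply the result with $V=\lfloor n(e)\rfloor$. Since $\Lambda\ge2$, with probability at least $1-1/T$ we have, before every slot and for every entry,
$$0\le\bar\mu(e)-\mu(e)\le6\Lambda/\sqrt{n(e)}.\tag{8}$$
We work on this event. Its complement contributes at most 1 to the right side of (3).

**Lemma 3.** *Suppose that $\kappa\ge\sqrt{T+1}$ and that each phase increases each $n(e)$ by at most $2\kappa\sqrt{n(e)}$, where $n(e)$ is the count at the start of the phase. Let $\bar g_t$ be the estimate at the start of the phase containing slot $t$. Then, for every link $a$,*
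$$\sum_t\big(\bar g_t(\mathbf p_t,a)-g(\mathbf p_t,a)\big)\le\Delta,$$
*and every term is nonnegative.*

*Proof:* Consider a phase that raises a count from $n$ to $n+x$. If $x\le n$, then $x/\sqrt n\le\kappa x/n\le\kappa\log_2(1+x/n)$. If $x>n$, then $x/\sqrt n\le2\kappa\le2\kappa\log_2(1+x/n)$. The logarithms telescope, so the sum of $x/\sqrt n$ over phases is at most $2\kappa\log_2(T+1)$. Apply (8) and sum over the at most $M$ entries of $a$. ∎

*2) Part (i):* There are at most $B$ phases, since $(B-1)L\ge T$. The first phase raises each count by at most $\lceil\kappa\rceil\le2\kappa$. After it, every $n(e)\ge\kappa/(2M)$, and so $L\le2\kappa\sqrt{n(e)}$. Lemma 3 therefore applies.

In every later slot, (8) gives $\bar g_t(\mathbf p_t,a)\ge v$ for all $a$. By (3), $\mathbb E[R_T]\le\lceil\kappa\rceil+\Delta+\sigma+1$, which is the claimed bound.

*3) Part (ii):* There are at most $8GJ\le B$ phases. A completed step raises $n(e)$ by an amount between $\tau(e)$ and $\tau(e)+1\le2\kappa\sqrt{n(e)}$, so Lemma 3 applies to the steps. Define the nonincreasing potential
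$$\Psi=\sum_e\frac{p^*(e)}{n(e)}.$$

Consider a completed step with target $u\le v$. By (8), $\tau^*=L\mathbf p^*$ satisfies all constraints of $\mathcal X(u,L)$ except possibly the caps. Call the step *blocked* if some entry has $\tau(e)=\kappa\sqrt{n(e)}<\tau^*(e)$.

*Blocked steps.* The count of such an entry at least doubles, because $\kappa^2\ge n(e)$. Thus $\Psi$ falls by at least
$$\frac{p^*(e)}{2n(e)}\ge\frac{p^*(e)^2}{2n(e)}>\frac{\kappa^2}{2L^2}.\tag{9}$$

*Unblocked steps.* A sufficiently small move from $\tau$ toward $\tau^*$ stays in $\mathcal X(u,L)$. Maximality of $|\tau|$ forces $|\tau|=L$. The move then preserves $|\tau|$, so the derivative of the secondary objective along it is nonpositive. The new counts are $n'(e)=n(e)+\tau(e)$, and the new potential $\Psi'$ satisfies
$$L\Psi'=\sum_e\frac{\tau^*(e)}{n'(e)}\le\sum_e\frac{\tau(e)}{n'(e)}\le\sum_e\ln\frac{n'(e)}{n(e)}.\tag{10}$$
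Over the entire run, the right sides of (10) sum to at most $P$.

*Passing targets.* Suppose any target $u$ passes, and let $\tilde\tau$ be the sum of its allocations with $|\tau|=L$. Then $|\tilde\tau|\ge GL$, and Lemma 3 gives
$$v|\tilde\tau|\ge\min_ag(\tilde\tau,a)\ge u|\tilde\tau|-\Delta.$$
Hence
$$u\le v+\varepsilon.\tag{11}$$

*Invariant.* We claim that every level that starts has $v-4\varepsilon\le u_0\le v$. We also claim that every level $j\ge1$ starts with $\Psi\le2P/(GL)$ and $L\le2T/G$.

At level 0, we have $u_0=0$ and $\varepsilon=\Delta/G\ge1$, since $G\le\sqrt T\le\Delta$. Now assume the claims for a level that is completed, and fix one of its targets $u\le v$. At level 0 no step is blocked, because $\tau^*(e)\le1<\kappa$. At a later level, (9) bounds the number of blocked steps by
$$\frac{2P}{GL}\cdot\frac{2L^2}{\kappa^2}\le\frac{8PT}{G^2\kappa^2}\le G.$$
So at least $G$ steps are unblocked, and every target $u\le v$ passes.

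This applies to $u_0$, so the level uses at least $GL$ slots. Summing (10) over $G$ unblocked steps and using the monotonicity of $\Psi$ gives $\Psi\le P/(GL)$ at the end of the level. Since $L$ doubles, the claims about $\Psi$ and $L$ hold at the next level.

The largest target not exceeding $v$ is at least $v-\varepsilon$, and it passes. With (11), the largest passing target lies in $[v-\varepsilon,v+\varepsilon]$. The new $u_0$ thus lies in $[v-2\varepsilon,v]$. Since $\varepsilon$ halves, the induction is complete.

*Regret.* Completing level $J-1$ would take at least $G2^{J-1}\ge T$ slots, so the horizon is reached without extending a phase. Each level uses at most $8GL$ slots, and in each of them $\bar g_t(\mathbf p_t,a)\ge v-4\varepsilon$ for all $a$. A level therefore contributes at most $32GL\varepsilon=32\Delta$ to $\sum_t(v-\bar g_t(\mathbf p_t,a))$. Lemma 3 and (3) give
$$\mathbb E[R_T]\le(32J+1)\Delta+\sigma+1.$$
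Finally, $J=O(\Lambda)$, $\Delta=O(M\Lambda^2\kappa)$ and $G\ge B/(16J)$, so $\kappa=O\big(\sqrt T+\sqrt M\Lambda^2\sqrt{NT/B^3}\big)$. This proves part (ii). ∎
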